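# Near-Tight Minimax Rates for Proportional Fairness in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Proportional fairness (PF) in federated learning (FL) is judged by the clients' test accuracies, yet each client may hold too few samples to estimate its own accuracy well. We determine how far additional clients can compensate. Consider $n$ equally weighted clients with arbitrary distributions and $m$ i.i.d. samples each, $C$ labels, and a comparison class of Natarajan dimension $d$. For randomized classifiers and unrestricted computation, we find the minimax PF gap, truncated at one, for all $n,m,d,C$, up to powers of $\log(2m)$. With two labels and $r=n/d$, the rate passes through four phases as $r$ grows:
$$(rm)^{-1/2},\qquad r^{-1/4}m^{-1/2},\qquad (m\log r)^{-1},\qquad m^{-2}.$$
When $r\ge (Cm)^{12}$, our bounds match up to constants, without truncation. In particular, with unboundedly many clients, a bounded PF ratio is achievable exactly when each client has at least order $\sqrt C$ samples.

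## 1 Introduction

Federated learning pools the information of many clients, none of whom may have enough data to learn alone. For average accuracy this works well, because only the total sample size matters. Fairness is different: it concerns the accuracies of individual clients, and new clients do not supply more data about the old ones. *Can many clients with little data learn a model that is fair on their true distributions?*

We study this question for proportional fairness (Kelly, 1997), which Zhang, Malekmohammadi, Chen and Yu (2023) brought to FL. A model is PF if no alternative improves the clients' utilities in relative terms on average. Zhang et al. identify test accuracy as the ideal utility and use it in their experiments. They also argue that their algorithm, PropFair, avoids the poor generalization of worst-case objectives when some clients are small. Their guarantee, however, concerns approximate stationarity of a surrogate loss. It leaves open how much data any algorithm needs for PF in test accuracy.

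Our contributions are as follows.

- *The minimax rate.* We give upper and lower bounds on the PF gap, truncated at one, that agree up to powers of $\log(2m)$ for all parameters (Theorem 4.1).
- *A fourth-root phase.* With two labels, the usual $n^{-1/2}$ gain from collaboration ends near $n=d$. From there to about $n=dm^2$, the optimal gain is $n^{-1/4}$, up to logarithms. We attain it with an algorithm that tracks each client's accuracy during training and corrects the tracking error by a stochastic Newton step.
- *The limit of collaboration.* For $n\ge d(Cm)^{12}$ we determine the gap up to constants (Theorem 4.2). At the start of this range, a bounded PF ratio takes order $C/\log C$ samples per client. As $n\to\infty$, it takes order $\sqrt C$.

These results are statistical. Our algorithms may take time exponential in $d$, and we impose no privacy or communication constraints.

**Notations.** We write $\operatorname{avg}_i$ for the average over the $n$ clients. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. Throughout,
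$$r=n/d,\qquad k=\min\{m,\lceil\log_2(2r+2)\rceil\},\qquad \Lambda=\log(2m).$$
We make the usual measurability assumptions on infinite hypothesis classes.

## 2 A Statistical Framework for Fair FL

Client $i$ holds $m$ i.i.d. samples $z=(x,y)$ from an arbitrary distribution $\mathcal D_i$ on $\mathcal X\times\{0,\dots,C-1\}$. Samples are independent across clients. A randomized classifier $q$ is correct on $z$ with probability $q(z):=q(y\mid x)$. Its utility is its test accuracy,
$$u_i(q)=\mathbb E_{z\sim\mathcal D_i}\,q(z).$$
For a deterministic classifier $h$, we set $h(z)=\mathbf 1[h(x)=y]$. The uniform guess $\mathsf U$ has $\mathsf U(z)=1/C$. We compare with a class $\mathcal H$ of Natarajan dimension at most $d$, which is the VC dimension when $C=2$.

### 2.1 Utilitarianism and egalitarianism

Take $C=2$. For average accuracy, empirical risk minimization on the pooled data has excess error $O((rm)^{-1/2})$. For worst-client accuracy, the minimax excess error is $\Omega(m^{-1/2})$ for every $n$. To see this, give one client a private input with a nearly unbiased label, and give all others a noiseless task. One objective thus benefits fully from more clients, while the other stalls at $m^{-1/2}$.

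### 2.2 Proportional fairness

The *PF ratio* of $q$ is
$$\rho(q)=\sup_{h\in\mathcal H}\ \operatorname{avg}_i\frac{u_i(h)}{u_i(q)},\tag{2.1}$$
with $\rho(q)=\infty$ if some $u_i(q)=0$. Allowing mixtures of $\mathcal H$ in the supremum does not change it. The condition $\rho(q)\le1$ is the PF condition of Zhang et al. The ratio also controls coalitions, as in Chaudhury et al. (2022): no group forming a fraction $f$ of the clients has an $h$ that multiplies all its members' accuracies by more than $\rho(q)/f$.

Randomization is necessary. If two clients have the same input and opposite labels, every deterministic classifier has infinite ratio.

We study the *minimax PF gap*
$$\varepsilon^*=\sup_{\mathcal X,\mathcal H}\ \inf_{\hat q}\ \sup_{\mathcal D_1,\dots,\mathcal D_n}\mathbb E\,(\rho(\hat q)-1)_+.\tag{2.2}$$
The infimum is over all learning rules. They may see all the data and output any randomized classifier.

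## 3 Learning Proportional Fairness from Small Clients

PF weights client $i$ by $1/u_i(q)$. These weights depend on the model being trained, and they are hardest to estimate when they are largest. Our two algorithms estimate them differently, but share two steps.

1. **Reduction to a finite class.** Reserve some samples. Let $\mathcal H'$ contain $\mathsf U$ and one member of $\mathcal H$ for each labeling that $\mathcal H$ induces on the reserved inputs.
2. **Multiplicative weights.** Start with the uniform distribution $\pi_1$ on $\mathcal H'$. In each round $t=1,\dots,T$, choose a client uniformly at random, obtain gains $G_t:\mathcal H'\to\mathbb R$, and set
$$\pi_{t+1}(h)\propto\pi_t(h)(1+\eta G_t(h)).\tag{3.1}$$

Eq. 3.1 is the Prod update of Cesa-Bianchi et al. (2007). We also write $\pi_t$ for the corresponding mixture classifier.

### 3.1 The TrackFair algorithm

With moderately many clients, each must be visited repeatedly, and reusing its data to evaluate new models may overfit. We therefore evaluate the weights at a running average of the models. A client can track its accuracy under that average with one fresh sample per visit.

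Set $\sigma=6000\Lambda/m$ and
$$\gamma=\max\left\{64\sigma,\ \sqrt{\frac{\sigma}{Cr}},\ \min\left\{\sqrt{\frac{2\sigma}{C}},\frac{\sqrt\sigma}{(Cr)^{1/4}}\right\}\right\},\qquad \kappa_0=C\gamma.\tag{3.2}$$
Let $V=1$ if $\kappa_0\gamma\ge2\sigma$, and $V=1+192\sigma/\gamma^2$ otherwise. Put
$$T=n\lfloor m/16\rfloor,\quad \eta=\frac{\gamma}{16V},\quad \kappa_t=\kappa_0+\frac tT,\quad Q_t=\frac1{\kappa_t}\Big(\kappa_0\mathsf U+\frac1T\sum_{s\le t}\pi_s\Big).$$

> **Algorithm 1: TrackFair**
>
> Reserve $\lfloor m/2\rfloor$ samples of each client. Initialize counters $S_i=\gamma$.
>
> In round $t$, if the chosen client $i$ has fewer than two unused samples, set $G_t=0$. Otherwise take unused samples $z,z'$ and set
> $$W=\begin{cases}\dfrac1{(1+\kappa_0)S_i+\gamma/8}&\text{if }\sqrt{\sigma S_i}\le\kappa_0S_i+\gamma/8,\\[2ex]\dfrac{2S_i-\kappa_tQ_t(z')}{S_i^2}&\text{otherwise.}\end{cases}$$
> Use $G_t(h)=\kappa_tW\,h(z)$, and then add $(n/T)\pi_t(z)$ to $S_i$.
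>
> **Output:** $\hat q=(\bar Q+\kappa_0\Lambda\mathsf U)/(1+\kappa_0\Lambda)$, where $\bar Q=\frac1T\sum_{t=1}^TQ_t$.

The counter estimates $\kappa_tu_i(Q_t)$ to within about $\sqrt{\sigma S_i}$. In the first branch this error is small enough to absorb. The second branch is a stochastic Newton step for the reciprocal, which cancels the error to first order.

### 3.2 The PolyFair algorithm

With very many clients, one visit per client suffices, and the main obstacle is bias. We replace the reciprocal by a polynomial that has an unbiased estimator. The parameters $\gamma,T,\eta$ take new values for this algorithm.

Let $\ell=\lceil m/2\rceil$, and let $j$ be the largest odd integer at most $\max\{1,\min\{\ell,(\log r)/50\}\}$. With $\mathsf T_j$ the Chebyshev polynomial, define
$$\Phi(t)=\Big(\frac{\mathsf T_j(\sqrt t)}{j\sqrt t}\Big)^2,\qquad w(s)=\frac{1-(1-s)^\ell\,\Phi(\ell s/(4j))}{s},\qquad\gamma=\frac{12}{j\ell}.$$

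**Lemma 3.1 (polynomial weights).** *On $[0,1]$ we have $w(s)\ge1/(s+\gamma)$ and $sw(s)\le1$. From $m-1$ independent Bernoulli$(s)$ variables one can form an unbiased estimator $\hat w$ of $w(s)$ with $|\hat w|\le2m6^j$.*

Let $K=\lceil\sqrt{C\gamma}\rceil$ and $g(v)=1-(1-v)^K$. Thus $g(q(z))$ is the probability that at least one of $K$ independent guesses is correct. Put
$$\lambda=\min\{\gamma,1/C\},\quad p=r^{-1/3},\quad \Gamma=2Km6^j,\quad T=\lceil pn\rceil,\quad\eta=p/\Gamma.$$

> **Algorithm 2: PolyFair**
>
> Reserve the first sample of each client independently with probability $p$.
>
> In round $t$, set $G_t=0$ if the chosen client has a reserved sample or was chosen before. Otherwise let $z_1,\dots,z_m$ be its samples. Compute $\hat w$ from coins with biases $g(\pi_t(z_2)),\dots,g(\pi_t(z_m))$, and use
> $$G_t(h)=\hat w\,g'(\pi_t(z_1))\,h(z_1).$$
>
> **Output:** $\hat q=(\bar\pi+C\lambda\mathsf U)/(1+C\lambda)$, where $\bar\pi=\frac1T\sum_t\pi_t$.

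## 4 The Statistical Side of Proportional Fairness

### 4.1 Minimax rates

Define
$$\Psi_1=\sqrt{\frac C{rm}},\qquad\Psi_2=\sqrt{\frac Cm}\,\min\Big\{1,\Big(\frac Cr\Big)^{1/4}\Big\},\qquad\Psi_3=\frac C{mk},$$
and let $\Psi=\Psi_1+\Psi_2+\Psi_3$.

**Theorem 4.1 (minimax rate).** *For all $n,m,d\ge1$ and $C\ge2$,*
$$\frac{\min\{1,\Psi\}}{\log(2m)}\ \lesssim\ \min\{1,\varepsilon^*\}\ \lesssim\ \log^5(2m)\,\Psi.$$

**Theorem 4.2 (many clients).** *If $r\ge(Cm)^{12}$, then*
$$\varepsilon^*\asymp\min\left\{\frac C{mk},\ \sqrt{\frac C{mk}}\right\}.$$

| Number of clients | Minimax PF gap |
|---|---|
| $n\le d$ | $\sqrt{d/(nm)}$ |
| $d\le n\le dm^2$ | $(d/n)^{1/4}\,m^{-1/2}$ |
| $dm^2\le n\le d\,2^m$ | $1/(m\log(n/d))$ |
| $n\ge d\,2^m$ | $1/m^2$ |

*Table 1: The four phases for $C=2$ and $m\ge4$, truncated at one and up to powers of $\log m$.*

For two labels, $r\ge1$ and $\varepsilon\le1/2$, the local sample size needed for gap $\varepsilon$ is therefore
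$$\frac1{\varepsilon^2\sqrt r}+\frac1{\varepsilon\log(2r)}+\frac1{\sqrt\varepsilon},$$
up to powers of $\log(1/\varepsilon)$. PF can thus be learned from far fewer than the $\varepsilon^{-2}$ samples per client that the egalitarian objective requires. Unlike the utilitarian objective, it cannot be learned to arbitrary precision from clients of a fixed size.

**Where does the fourth root come from?** The following intuition for $C=2$ is made rigorous in Appendix B.2. An accuracy $b$ can be estimated only to within $\delta=\sqrt{b/m}$. A competitor can serve $d$ overestimated clients almost perfectly, which adds about $(d/n)\delta/b^2$ to the PF ratio. Protecting all low-accuracy clients against this costs about $\delta$. The two costs meet at $b=r^{-1/2}$, where $\delta=r^{-1/4}m^{-1/2}$.

**Remark.** Suppose the sample sizes $n_i$ are multiples of $m$ and the client weights are proportional to $n_i$, as in PropFair. The upper bounds then apply after splitting each client into $n_i/m$ identical clients.

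### 4.2 Upper and lower bounds

The theorems follow from three propositions, proved in the appendices.

**Proposition 4.3 (TrackFair).** *If $r\le m^{36}$ and $\kappa_0\Lambda\le1/12$, then Algorithm 1 has $\mathbb E(\rho(\hat q)-1)_+\lesssim\kappa_0\Lambda^3$.*

**Proposition 4.4 (PolyFair).** *If $r\ge(Cm)^{12}$, then Algorithm 2 has $\mathbb E(\rho(\hat q)-1)_+\lesssim\min\{\Psi_3,\sqrt{\Psi_3}\}$.*

**Proposition 4.5 (lower bounds).** *Let $\phi=\min\{1,\sqrt{C/r}\}$, so that $\Psi_2=\sqrt{C\phi/m}$. Then:*

- (a) $\varepsilon^*\gtrsim\min\{1,\Psi_1\}$;
- (b) $\varepsilon^*\gtrsim\min\{\phi,\Psi_2\}$;
- (c) $\varepsilon^*\gtrsim\min\{1,\Psi_3\}$;
- (d) *if $r\ge144$ and $\Psi_3\ge10^6$, then $\varepsilon^*\gtrsim\sqrt{\Psi_3}$.*

*Proof of Theorems 4.1 and 4.2.* Theorem 4.2 follows from Proposition 4.4 and parts (c) and (d).

For the upper bound in Theorem 4.1, we may therefore assume $r<(Cm)^{12}$. We may also assume $C\le m^2$, since otherwise $\Psi_3\ge1$. Then $r\le m^{36}$ and $k\lesssim\Lambda$, so eq. 3.2 gives
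$$\kappa_0\lesssim\Lambda(\Psi_1+\Psi_2+C/m)\lesssim\Lambda^2\Psi.$$
If $\kappa_0\Lambda>1/12$, the claim is trivial. Otherwise apply Proposition 4.3.

For the lower bound, parts (a)–(c) suffice unless $\phi<\Psi_2$. In that case $\Psi_2<C/m$. If $r\le m^6$, this gives $\Psi_2\lesssim\Lambda\Psi_3$. If $r>m^6$, then $\Psi_2\le C/m^2\le\Psi_3$. Parts (a) and (c) finish the proof. ∎

## 5 Related Work

**Proportional fairness in learning.** Krishnaswamy et al. (2021) construct PF randomized classifiers on a fixed data set. Zhang et al. (2023) and Chaudhury et al. (2022) optimize Nash products of client utilities. Ebadian et al. (2022) study the PF ratio in voting, and Kehne (2026) studies proportionality from sampled approval ballots. Cousins (2021) points to the statistical instability of Nash welfare as an obstacle to uniform sample bounds. Han et al. (2026) prove generalization bounds for a different bargaining objective, governed by the least well estimated group. We know of no earlier minimax rate for eq. 2.1 with finite local samples.

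**Multi-distribution learning.** For the worst-client objective with two labels, the optimal total sample size under adaptive sampling is $(d+n)/\varepsilon^2$, up to lower-order factors (Zhang, Zhan et al., 2024; Peng, 2024). This amounts to at least order $\varepsilon^{-2}$ samples per client on average. Our upper bounds for PF go below that level when $n/d$ is large.

**Techniques.** Weighting by inverse accumulated utility comes from PF scheduling (Kushner and Whiting, 2004), and evaluating gradients at running averages follows Cutkosky (2019). Orseau et al. (2017) apply Prod to logarithmic objectives. Our Newton correction is a form of the classical one-step estimator.

Polynomial approximation and moment matching are standard in functional estimation (Jiao et al., 2015; Wu and Yang, 2019). Related logarithmic gains and saturation occur in learning populations of Bernoulli parameters (Tian et al., 2017; Vinayak et al., 2019). The case $j=1$ of our weight $w$ is the weight of Tajwar et al. (2026).

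## 6 Conclusions

Proportional fairness was proposed as a compromise between utilitarian and egalitarian objectives. Our results show that it is also a statistical compromise. Its gap keeps falling after the worst-client objective has stalled, first at a fourth-root rate and then logarithmically, until the local sample size stops it. Two questions remain open: whether the logarithmic factors in Theorem 4.1 can be determined exactly, and whether the rates can be attained with few calls to a learning oracle.

## A Proofs of the Upper Bounds

### A.1 Two common lemmas

Assume $rm\ge1$ and put $D=d\log(12rmC^2)$. Let $m_0$ be the expected number of reserved samples per client.

**Lemma A.1 (cover).** *We have $\log|\mathcal H'|\le D$. There is a random $\alpha\ge0$ with $\mathbb E\alpha\le4D/(nm_0)$ such that every $h\in\mathcal H$ has an $h'\in\mathcal H'$ with $\operatorname{avg}_i|u_i(h)-u_i(h')|\le\alpha$.*

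*Proof.* On $N\ge d$ points, $\mathcal H$ induces at most $(eNC^2/d)^d$ labelings (Haussler and Long, 1995). For $N=2nm$ this is at most $e^D-1$, which gives the first claim.

Let $\mu$ be the average input marginal, and let $A$ range over disagreement sets of pairs in $\mathcal H$. For each of the $nm$ samples, let $I_a(A)$ indicate that sample $a$ is reserved and has its input in $A$. Take
$$\alpha=\sup\Big\{\mu(A):\sum_aI_a(A)=0\Big\}.$$
With independent copies $I'_a$ and uniform signs $\omega_a$, symmetrization gives
$$nm_0\,\mathbb E\alpha\le\mathbb E\sup_A\sum_a(I'_a-3I_a)=\mathbb E\sup_A\sum_a\big[2\omega_a(I'_a-I_a)-(I'_a+I_a)\big].$$
Given both samples, there are at most $e^{2D}$ distinct sums $Y$ on the right. Each has $\mathbb E_\omega e^{Y/2}\le1$, because $\cosh1\le e^{1/2}$. Their expected maximum is therefore at most $4D$. ∎

Consequently, passing from $\mathcal H'$ to $\mathcal H$ increases the PF ratio of $q$ by at most $\alpha/\min_iu_i(q)$.

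Write $\mathbb E_t$ for expectation given everything observed before round $t$, and put $\bar G_t=\sum_h\pi_t(h)G_t(h)$.

**Lemma A.2 (regret).** *Suppose $|\eta G_t|\le1/2$. There is a random $Z\ge0$ with $\mathbb EZ\le2D+2$ such that, for all $\tau\le T$ and $h\in\mathcal H'$,*
$$\sum_{t\le\tau}\mathbb E_t\big[G_t(h)-2\eta G_t(h)^2-\bar G_t\big]\le Z/\eta.$$

*Proof.* Since $(1+v)^{-1}\le1-v+2v^2$ for $|v|\le1/2$, both
$$M_\tau=\prod_{t\le\tau}(1+\eta\bar G_t)e^{-\eta\mathbb E_t\bar G_t}\quad\text{and}\quad M^h_\tau=\prod_{t\le\tau}\frac{e^{\eta\mathbb E_t[G_t(h)-2\eta G_t(h)^2]}}{1+\eta G_t(h)}$$
are nonnegative supermartingales starting at one. So is the average $M'_\tau$ of $M_\tau^h$ over $\mathcal H'$.

Because $\pi_{\tau+1}(h)\le1$, we have $\prod_{t\le\tau}(1+\eta G_t(h))\le e^D\prod_{t\le\tau}(1+\eta\bar G_t)$. Hence $\eta$ times the sum in the statement is at most
$$D+\log M_\tau+\log M^h_\tau\le 2D+\log\sup_\tau M_\tau+\log\sup_\tau M'_\tau=:Z.$$
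By Ville's maximal inequality, each of the last two logarithms has mean at most one. ∎

### A.2 Proof of Proposition 4.3

The assumptions imply $m\ge\max\{C,100\}$, $\Lambda\ge1$, $\kappa_0\le1/12$, $rm\ge1$ and $D\lesssim d\Lambda$. Also $\gamma\ge1/m$ and $\kappa_t\le2$. Define
$$B_{it}=\kappa_tu_i(Q_t)=\gamma+\frac1T\sum_{s\le t}u_i(\pi_s),\qquad\theta_{it}=\frac\gamma{B_{it}}\le1,\qquad F_t=\operatorname{avg}_i\log u_i(Q_t).$$
Note that $F_t\in[-\Lambda,0]$.

**Part I: the counters are accurate.** Call $(i,t)$ *good* if, just before round $t$, client $i$ has two unused samples and $|S_i-B_{it}|\le\sqrt{\sigma S_i}$. We claim that each pair is bad with probability $O(m^{-3})$.

A client can serve $\lfloor m/4\rfloor$ visits and expects at most $m/16$. By Chernoff's bound, it runs out with probability $e^{-\Omega(m)}$. For the analysis, continue its counter afterwards with extra independent samples, without changing the gains.

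Let $X_s$ equal $\pi_s(z)$ if client $i$ is chosen in round $s$, and zero otherwise. Then $X_s\in[0,1]$ and $\mathbb E_sX_s=u_i(\pi_s)/n$. For $0<v\le1$,
$$\mathbb E_se^{\pm v(X_s-\mathbb E_sX_s)}\le e^{v^2\mathbb E_sX_s}.$$
Apply Markov's inequality to the resulting supermartingales, and use $n/T\le32/m$ and $B_{it}-B_{i,t-1}\le32/m$. With probability at least $1-2e^{-4\Lambda}$,
$$|S_i-B_{it}|\le vB_{it}+\frac{160\Lambda}{mv}.$$
The minimizing $v$ lies in $[1/m,1]$. A union bound over the $O(\Lambda)$ dyadic values in $[1/(2m),1]$ therefore gives
$$|S_i-B_{it}|\le3\sqrt{160\Lambda B_{it}/m}\le\tfrac12\sqrt{\sigma B_{it}},$$
except with probability $O(m^{-3})$. Since $B_{it}\ge64\sigma$, this implies $B_{it}\le2S_i$, and the claim follows.

**Part II: the weights.** Fix a good pair, condition on choosing its client, and drop subscripts. We show that
$$\frac{1-3\kappa_0-\theta/4}{B}\le\mathbb EW\le\frac1B,\qquad\mathbb EW^2\le\frac V{B^2}.\tag{A.1}$$
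Since $S\ge64\sigma$, we have $|S-B|\le S/8$. In the first branch,
$$0\le 1/W-B\le2\kappa_0S+\gamma/4\le(3\kappa_0+\theta/4)B,$$
which proves eq. A.1.

The second branch requires $S>\gamma^2/(64\sigma)$. By the AM–GM inequality it also requires $\kappa_0\gamma<2\sigma$. Hence $V\ge1+3/S$. As $\kappa_tQ_t(z')\in[0,2]$ has mean $B$,
$$B\,\mathbb EW=1-(1-B/S)^2\in[1-\sigma/S,\,1],\qquad B^2\operatorname{Var}W\le\frac{2B^3}{S^4}\le\frac3S.$$
Together with $\sigma/S\le\theta/4$, this proves eq. A.1.

For every pair, good or bad, $|W|\le2V/\gamma$. Thus $|\eta G_t|\le1/4$ and $|G_t|\lesssim m^2$.

For a good pair, $W$ is independent of $z$, and $h(z)^2\le h(z)$. Eq. A.1 and the choice of $\eta$ give
$$\mathbb E[G_t(h)-2\eta G_t(h)^2]\ge(1-3\kappa_0-\theta/2)\frac{u_i(h)}{u_i(Q_t)},\qquad\mathbb E\bar G_t\le\frac{u_i(\pi_t)}{u_i(Q_t)}.$$
For a bad pair, both inequalities hold up to an additive $O(m^2)$. Lemma A.2 now gives, for all $\tau$ and $h\in\mathcal H'$,
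$$\frac1T\sum_{t\le\tau}\operatorname{avg}_i(1-3\kappa_0-\theta_{it}/2)\frac{u_i(h)}{u_i(Q_t)}\le P_\tau+\xi_0,\qquad P_\tau:=\frac1T\sum_{t\le\tau}\operatorname{avg}_i\frac{u_i(\pi_t)}{u_i(Q_t)}.\tag{A.2}$$
Here $\xi_0$ is $Z/(\eta T)$ plus $O(m^2)$ times the fraction of bad pairs. By Part I,
$$\mathbb E\xi_0\lesssim\frac{DV}{\gamma nm}+\frac1m\lesssim\frac{\sigma V}{\gamma r}+\frac1m\lesssim\kappa_0.\tag{A.3}$$
For the last step, eq. 3.2 gives $\sigma/(\gamma r)\le C\gamma$. If $V>1$, then $\gamma<\sqrt{2\sigma/C}$. Eq. 3.2 then forces $\gamma^4\ge\sigma^2/(Cr)$, so $\sigma^2/(\gamma^3r)\le C\gamma$ as well.

**Part III: the Nash potential.** The definition of $Q_t$ gives $\pi_t-Q_t=T\kappa_{t-1}(Q_t-Q_{t-1})$. Using $1-1/v\le\log v$ and summing by parts,
$$P_\tau\le\frac\tau T+\sum_{t\le\tau}\kappa_{t-1}(F_t-F_{t-1})\le\frac\tau T+\kappa_0\Lambda+\frac1T\sum_{t\le\tau}(F_\tau-F_t)\le2\Lambda\kappa_\tau.\tag{A.4}$$
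Also $1-3\kappa_0-\theta/2\ge(1-6\kappa_0)(1-\theta/2)$ and $(1-6\kappa_0)^{-1}\le1+12\kappa_0\le2$. With $\xi=2\xi_0+48\kappa_0\Lambda$, eq. A.2 becomes
$$\frac1T\sum_{t\le\tau}\operatorname{avg}_i(1-\theta_{it}/2)\frac{u_i(h)}{u_i(Q_t)}\le P_\tau+\xi.\tag{A.5}$$
This inequality is linear in $h$ and holds pathwise. It therefore holds for every mixture of $\mathcal H'$, including data-dependent ones.

**Part IV: three comparisons.** We use
$$\frac1T\sum_{t=1}^T\frac1{\kappa_t}\le\Lambda,\qquad\frac1T\sum_{t=1}^T\frac1{\kappa_t^2}\le\frac1{\kappa_0}.$$

First take $h=\mathsf U$ in eq. A.5. We have $u_i(\mathsf U)/u_i(Q_t)=\kappa_t\theta_{it}/\kappa_0$, and $\bar\theta_t:=\operatorname{avg}_i\theta_{it}$ is nonincreasing in $t$. Thus
$$\bar\theta_\tau\,\frac{\kappa_\tau^2-\kappa_0^2}{4\kappa_0}\le2\Lambda\kappa_\tau+\xi.$$
Since $\bar\theta_\tau\le1$, it follows that $\bar\theta_\tau\le9\kappa_0\Lambda/\kappa_\tau+4\kappa_0\xi/\kappa_\tau^2$. Summing,
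$$\frac1T\sum_{t=1}^T\bar\theta_t\le9\kappa_0\Lambda^2+4\xi.$$

Second, take $h=Q_T$. By $v\ge1+\log v$ and $\log(1-\theta/2)\ge-\theta$, the left side of eq. A.5 is at least $\frac1T\sum_{t\le\tau}(1+F_T-F_t-\bar\theta_t)$. Compare with eq. A.4 and add $\kappa_0(F_T-F_\tau)\le\kappa_0\Lambda$ to obtain
$$\kappa_\tau(F_T-F_\tau)\le11\kappa_0\Lambda^2+5\xi\qquad\text{for every }\tau.$$
Substituting back into eq. A.4 gives $P_T\le1+12\kappa_0\Lambda^3+5\Lambda\xi$.

Finally, take any $h\in\mathcal H'$ and $\tau=T$. Since $(1-\theta/2)(1+\theta)\ge1$,
$$\frac{1-\theta_{it}/2}{u_i(Q_t)}\ge\frac1{u_i(Q_t)+\gamma/\kappa_t}.$$
Jensen's inequality over $t$ then gives
$$\operatorname{avg}_i\frac{u_i(h)}{u_i(\bar Q)+\gamma\Lambda}\le1+12\kappa_0\Lambda^3+6\Lambda\xi.$$
The denominator equals $(1+\kappa_0\Lambda)u_i(\hat q)$, and $\mathbb E\xi\lesssim\kappa_0\Lambda$. Since $u_i(\hat q)\ge\gamma/2$, Lemma A.1 and eq. A.3 show that passing to $\mathcal H$ costs $O(\kappa_0)$ in expectation. ∎

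### A.3 Proof of Lemma 3.1

As $j$ is odd, $\Phi$ is the square of a polynomial, has degree $j-1$, and satisfies $\Phi(0)=1$. Put $t=\ell s/(4j)$ and $R=(1-s)^\ell\Phi(t)$. Then $0\le R\le e^{-4jt}\Phi(t)$. Since $s/\gamma=j^2t/3$, the bounds on $w$ follow once we show
$$R\le(1+j^2t/3)^{-1}.$$

For $0<t\le1$, write $t=\sin^2\vartheta$ with $0<\vartheta\le\pi/2$. Then $\Phi(t)=\sin^2(j\vartheta)/(j^2\sin^2\vartheta)\le1$. The inequality $\csc^2v\ge v^{-2}+1/3$ holds on $(0,\pi)$ by the Laurent series, and trivially for $v\ge\pi$. Together with $\vartheta^{-2}\ge\cot^2\vartheta$, it gives $1/\Phi(t)\ge1+(j^2/3-1)t$. Hence
$$1/R\ge1/\Phi(t)+4jt\ge1+j^2t/3.$$

For $t\ge1$, use $\mathsf T_j(v)\le2^{j-1}v^j$ for $v\ge1$ to get
$$R\le\frac{(4te^{-4t})^j}{4j^2t}\le\frac1{4j^2t}\le\frac1{1+j^2t/3}.$$

For the estimator, write $\Phi(t)=1+\sum_{a=1}^{j-1}f_at^a$. The coefficients of $\mathsf T_j$ alternate in sign, so $\sum_a|f_a|\le|\mathsf T_j(\sqrt{-1})|^2\le6^j$. We have
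$$w(s)=\sum_{b=0}^{\ell-1}(1-s)^b-\sum_{a=1}^{j-1}f_a\Big(\frac\ell{4j}\Big)^as^{a-1}(1-s)^\ell,$$
and every term has degree at most $m-1$.

Estimate $s^a(1-s)^b$ by the probability that a random ordering of the observed coins starts with $a$ successes followed by $b$ failures. This estimator is unbiased. It is at most $\binom{a+b}a^{-1}$, because all arrangements of that prefix are equally likely. Since $\binom{a-1+\ell}{a-1}^{-1}\le(j/\ell)^{a-1}$, estimating term by term gives $|\hat w|\le\ell+\ell6^j\le2m6^j$. ∎

### A.4 Proof of Proposition 4.4

Here $j\asymp k$, so $C\gamma\asymp\Psi_3$. Also $|G_t|\le\Gamma\lesssim\sqrt C\,m\,r^{0.04}$, $\eta\Gamma=p\le1/2$, and $D\lesssim d\log r$. With expectations over $z\sim\mathcal D_i$, put
$$b_{it}=u_i(\pi_t),\qquad s_{it}=\mathbb E\,g(\pi_t(z)),\qquad A_{it}(h)=\mathbb E[g'(\pi_t(z))h(z)].$$

A client that is neither reserved nor previously chosen has mean gain $w(s_{it})A_{it}(h)$. Concavity of $g$ gives $A_{it}(\pi_t)\le s_{it}\le Kb_{it}$. By Lemma 3.1, such a client satisfies
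$$\mathbb E\bar G_t\le1,\qquad\mathbb EG_t(h)\ge\frac{A_{it}(h)}{Kb_{it}+\gamma}.$$
In each round, the other clients form an expected fraction at most $2p$, and they violate these inequalities by at most $\Gamma$. Lemma A.2 gives, for all $h\in\mathcal H'$,
$$\frac1T\sum_t\operatorname{avg}_i\frac{A_{it}(h)}{Kb_{it}+\gamma}\le1+\xi,$$
where $\xi\ge0$ and
$$\mathbb E\xi\lesssim\Gamma\Big(p+\frac D{p^2n}\Big)\lesssim\sqrt C\,m\,r^{-1/4}\lesssim m^{-2}.$$

Next, $g'(v)\ge K(1-(K-1)v)$ implies $u_i(h)\le A_{it}(h)/K+(K-1)b_{it}$. Our parameters satisfy $\gamma\le K^2\lambda$, so
$$\frac{u_i(h)}{b_{it}+\lambda}\le K-1+K\frac{A_{it}(h)}{Kb_{it}+\gamma}.$$
By Jensen's inequality over $t$, the ratio of $\hat q$ against $\mathcal H'$ is at most
$$(1+C\lambda)(2K-1+K\xi).$$
If $C\gamma\le1$, then $K=1$ and this is at most $1+C\gamma+2\xi$. Otherwise it is $O(\sqrt{C\gamma}\,(1+\xi))$.

Finally, $u_i(\hat q)\ge\lambda/2\gtrsim1/(Cm^2)$. By Lemma A.1, passing to $\mathcal H$ costs $O(Cm^2r^{-2/3}\log r)=O(m^{-2})$ in expectation. Since $m^{-2}\le\min\{1,\Psi_3\}$, the proposition follows. ∎

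## B Proofs of the Lower Bounds

In each case we fix a class and bound the expected gap of an arbitrary learner under a prior on the client distributions.

### B.1 Proof of Proposition 4.5(a)

Let $\mathcal X$ have $d$ points and let $\mathcal H=\{0,1\}^{\mathcal X}$. Set $\delta=\frac14\min\{1,\Psi_1\}$, and draw independent uniform signs $\omega_x$. All clients share one distribution. The input is uniform, labels $1$ and $0$ have probabilities $(1\pm\omega_x\delta)/C$, and every other label has probability $1/C$.

Flipping one sign changes the law of the data by KL divergence at most $8rm\delta^2/C\le1/2$, and hence by total variation at most $1/2$. Therefore $\mathbb E[\omega_x(\hat q(1\mid x)-\hat q(0\mid x))]\le1/2$, and $\mathbb Eu_i(\hat q)\le(1+\delta/2)/C$. The best hypothesis has accuracy $(1+\delta)/C$. By Jensen's inequality,
$$\mathbb E\rho(\hat q)\ge\frac{1+\delta}{1+\delta/2}\ge1+\frac\delta3.\qquad∎$$

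### B.2 Proof of Proposition 4.5(b)

If $n<4$, then $\Psi_1\gtrsim\Psi_2$ and part (a) suffices. Assume $n\ge4$.

**Part I: the instance.** Let $c=\min\{C-1,\lfloor n/4\rfloor\}$. Choose $c$ disjoint blocks of nonzero labels, each of size $g=\lfloor(C-1)/c\rfloor$. Then $cg\asymp C$. Let $J$ be the largest even integer at most $\min\{n/(2c),\sqrt{nd/c}\}$, and put $f=Jc/n$. Then
$$J\ge2,\qquad\phi\lesssim f\le\tfrac12,\qquad Jf\le d.$$
Set
$$b=\frac f{(2-f)cg},\qquad\delta=\frac19\min\{b,\sqrt{b/m}\}.$$

The inputs are $x_0,\dots,x_J$. The class $\mathcal H$ consists of the classifiers that predict $0$ at $x_0$ and a nonzero label at no more than $d$ inputs. Its Natarajan dimension is at most $d$.

There are $(1-f)n$ *majority* clients. Their input is uniform on $x_1,\dots,x_J$, and their label is $0$.

There is also one *minority* client $e$ for each combination of an input $x_j$, $j\ge1$, and a block. With probability $s_e$, its sample is $(x_0,0)$. Otherwise its sample is $x_j$ with a uniform label from its block. Pair up the minority clients. Give the members of each pair opposite signs $\omega_e$, uniformly and independently across pairs, and define $s_e$ by
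$$o_e:=\frac{s_e}{1-s_e}=b+\omega_e\delta.$$

We may assume that the output $q$ predicts $0$ at $x_0$ and never predicts a nonzero label outside the blocks, since these changes only increase utilities. Let $a_e$ be the average probability that $q$ gives to a label in $e$'s block at $e$'s input. Then
$$u_e(q)=\frac{o_e+a_e}{1+o_e},\qquad u_{\rm maj}(q)=1-\frac gJ\sum_ea_e.$$

**Part II: a competitor.** Define $q^*$ by $a_e^*=b-\omega_e\delta$, and put $v_i=u_i(q)/u_i(q^*)$. We have $u_{\rm maj}(q^*)=1-cgb$ and $v_e=(o_e+a_e)/(2b)$. The coefficient of $a_e$ in $\operatorname{avg}_iv_i$ is
$$\frac1{2nb}-\frac{(1-f)g}{J(1-cgb)}=0.$$
Hence $\operatorname{avg}_iv_i=1$ for every such $q$.

Define $q'$ by $a'_e=a_e^*\pm b/2$. In each pair, the member with smaller $v_e$ takes the plus sign and the other takes the minus sign. Both $q^*$ and $q'$ are valid classifiers, because their coordinates lie in $[0,2b]$ and $2cgb\le2/3$. They give the majority the same utility.

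Under $q'$, the probabilities of a nonzero prediction sum over inputs to $Jcgb\le Jf\le d$. Every point of $[0,1]^J$ with coordinate sum at most $d$ is a mixture of binary vectors with at most $d$ ones. Thus $q'$ is a mixture of $\mathcal H$. Comparing $q$ with $q'$ and using $\operatorname{avg}_iv_i=1$,
$$\rho(q)-1\ge\operatorname{avg}_i\Big(v_i+\frac1{v_i}-2\Big)+\frac1{4n}\sum_{\text{pairs }\{e,e'\}}\Big|\frac1{v_e}-\frac1{v_{e'}}\Big|.$$
All terms on the right are nonnegative. If either member of a pair has $v>2$, its first term exceeds $1/2$. Otherwise $|1/v_e-1/v_{e'}|\ge|v_e-v_{e'}|/4$. Therefore
$$\rho(q)-1\ge\frac1n\sum_{\text{pairs}}\min\Big\{\frac12,\frac{|v_e-v_{e'}|}{16}\Big\}.\tag{B.1}$$

**Part III: testing.** The two possible values of $s_e$ differ by at most $2\delta$, and both satisfy $s_e(1-s_e)\ge2b/9$. Flipping the signs of one pair thus changes the law of the data by KL divergence at most $36m\delta^2/b<1/2$. The total variation is at most $1/2$, so $\omega_e(a_e-a_{e'})\ge0$ with probability at least $1/4$. On that event,
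$$|v_e-v_{e'}|=\frac{|a_e-a_{e'}+2\omega_e\delta|}{2b}\ge\frac\delta b.$$
There are $fn/2$ pairs, and $b\asymp f/C$. Eq. B.1 gives
$$\varepsilon^*\ge\frac{f\delta}{128b}\gtrsim\min\{f,\sqrt{Cf/m}\}\gtrsim\min\{\phi,\Psi_2\}.\qquad∎$$

### B.3 Proof of Proposition 4.5(c) and (d)

In this subsection $\delta_s$ denotes the point mass at $s$.

**Lemma B.1 (moment matching).** *Let $0<\beta<1$ and $t=\beta/(12mk)$. There are probability measures $\nu_0,\nu_1$ on $[0,1]$ such that, for*
$$\mu_0=(1-\beta)\delta_0+\beta\nu_0,\qquad\mu_1=(1-\beta)\delta_t+\beta\nu_1,$$
*the mixtures of $\mathrm{Bin}(m,s)$ over $s\sim\mu_0$ and over $s\sim\mu_1$ are within total variation $1/(4(r+1))$.*

*Proof.* Let $L=k/(12m)$. Markov's polynomial inequality states that $\|P'\|_\infty\le(2k^2/L)\|P\|_\infty$ on $[0,L]$ for polynomials of degree at most $k$. Hence $|P(t)-P(0)|\le2\beta\|P\|_\infty$.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on $[0,L]$, of norm at most $2\beta$, with $P(t)-P(0)=\int P\,d\nu$ for all such $P$. Taking $P=1$ shows that $\nu^+$ and $\nu^-$ have equal mass, at most $\beta$. Complete $(1-\beta)(\delta_0+\nu^+)$ and $(1-\beta)(\delta_t+\nu^-)$ to probability measures by adding the same mass at $L$. The resulting $\mu_0,\mu_1$ have the stated form and share their first $k$ moments.

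If $k=m$, the binomial mixtures coincide. Otherwise, expand the binomial probabilities in powers of $s$. Over all outcomes, the absolute coefficients of $s^a$ sum to $2^a\binom ma$. The total variation is therefore at most
$$\frac12\sum_{a>k}\binom ma(2L)^a\le\frac12\sum_{a>k}\Big(\frac{2emL}a\Big)^a\le2^{-k-1}\le\frac1{4(r+1)}.\qquad∎$$

**Reduction to one input.** For $r\ge1$, take $d$ inputs and let $\mathcal H$ contain all their labelings. Divide the clients as evenly as possible among the inputs, so that each client sees only one input. Then $\rho$ is a weighted average of the $d$ single-input ratios.

Use independent priors at the different inputs. Data at other inputs then act only as independent randomness. It suffices to treat one input with $N$ clients, where $\lfloor r\rfloor\le N\le r+1$. A classifier is now a probability vector $(q_y)$, and its ratio is always at least one.

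**Proof of (c).** If $r<2^{13}\max\{C,mk\}$, then $\phi\gtrsim\min\{1,\Psi_3\}$ and $\Psi_2\ge\sqrt{\Psi_3\phi}$, so part (b) suffices.

Otherwise apply Lemma B.1 with $\beta=1/64$. Assign
$$G=\lfloor N\min\{t/8,1/(4C)\}\rfloor\ge1$$
minority clients to each nonzero label. Their total fraction $f=(C-1)G/N$ satisfies $\min\{1,\Psi_3\}\lesssim f\le1/4$. A minority client $i$ sees label $0$ with probability $s_i$, and its assigned label $y_i$ otherwise. The remaining clients always see $0$.

In world $w\in\{0,1\}$, draw the $s_i$ independently from $\mu_w$. The data laws of the two worlds are within total variation $1/4$. Put $\zeta=1-q_0$.

*World 0.* With probability at least $31/32$, at least half the minority clients have $s_i=0$. If $G_y$ of these have label $y$, then $\rho\ge G_y/(Nq_y)$. Summing over labels shows that $\zeta<f/4$ implies $\rho\ge2$.

*World 1.* With probability at least $3/4$, at most a sixteenth of the minority clients have $s_i\ne t$. Comparing with the constant label $0$ gives
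$$q_0\rho\ge1-\frac1N\sum_{i\text{ minority}}\frac{(1-s_i)q_{y_i}}{s_iq_0+(1-s_i)q_{y_i}}.$$
Each summand is at most one, so $q_0<1/2$ implies $\rho\ge3/2$. If $q_0\ge1/2$, a summand with $s_i=t$ is at most $2q_{y_i}/t$. The right side is then at least $1-f/16-\zeta/4$. For $\zeta\ge f/4$, this gives
$$\rho\ge\frac{1-\zeta/2}{1-\zeta}\ge1+\frac f8.$$

Finally, $\Pr_0(\zeta<f/4)+\Pr_1(\zeta\ge f/4)\ge3/4$. Under a uniformly chosen world, the gap is at least $f/8$ with probability at least $\frac12(\frac34-\frac1{32}-\frac14)=\frac{15}{64}$. ∎

**Proof of (d).** Let $K=\lfloor\sqrt{\Psi_3}\rfloor$, so that $1000\le K\le C/2$. Apply Lemma B.1 with $\beta=1/K$. Then $Ct\ge K/12$.

Designate $K$ labels as *candidates* and the rest as *background*. A client of type $(y,s)$ sees candidate $y$ with probability $s$, and a uniform background label otherwise. Write $\mu^y$ for the law of type $(y,s)$ with $s\sim\mu$. The type with $s=0$ does not depend on $y$. Define priors on client types by
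$$\mathcal P_y=\frac{\mu_1^y+\beta\sum_{y'\ne y}\nu_0^{y'}}{1+(K-1)\beta},\qquad\mathcal P_*=\frac{(1-\beta)\delta_0+\beta\sum_{y'}\nu_0^{y'}}{1+(K-1)\beta}.$$
For every $y$, replacing $\mu_1^y$ by $\mu_0^y$ turns $\mathcal P_y$ into $\mathcal P_*$. Draw the $N$ client types independently. By Lemma B.1, the data laws under $\mathcal P_y$ and $\mathcal P_*$ are within total variation $1/4$.

Choose $y$ uniformly among the candidates. Under $\mathcal P_*$, the output is independent of $y$, so $q_y\le4/K$ with probability at least $3/4$. Under $\mathcal P_y$, this event therefore has probability at least $1/2$.

The type $(y,t)$ has mass at least $1/3$ under $\mathcal P_y$. By Chebyshev's inequality, at least $N/4$ clients have this type with probability at least $1-36/N\ge3/4$. Each such client has utility at most $tq_y+2/C$ under $q$, and utility $t$ under the constant label $y$. Thus, with probability at least $1/4$,
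$$\rho\ge\frac14\cdot\frac t{4t/K+2/C}\ge\frac K{112}.$$
It follows that $\varepsilon^*\ge K/448-1\gtrsim\sqrt{\Psi_3}$. ∎
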